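\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Decoding a mean field game by the Cauchy data of its density: flexibility and sharp identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

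\begin{abstract}
Consider a stationary mean field game with quadratic Hamiltonian and a smooth local running cost in a smooth bounded domain of $\R^n$, $n\ge2$. Liu, Lo and Zhang proposed to decode the cost from the set of Cauchy data of the population density, with no record of the value function. We ask what this set is, and compute it for a class of costs that contains all nonnegative nondecreasing ones. Over each smooth positive boundary density, the possible normal derivatives are that of the zero-current equilibrium and \emph{all} continuous functions strictly below it. The proof is an iteration of Nash--Kuiper type with small oscillating exit costs. It produces equilibria that are smooth in the interior, with density $C^1$ and value function $C^{1/2}$ up to the boundary. The data of equilibria smooth up to the boundary are uniformly dense in the set, and in the plane its smooth elements are attained with any finite order of boundary regularity. It follows that a cost in this class is determined exactly below a Keller--Osserman barrier, even when equilibria rise above it. Within the class, data near a stationary state determine the cost near that state, and the state itself, exactly up to an explicit gauge. Finally, costs that are real analytic in $m\in[0,\infty)$ are determined by a nonempty Cauchy set, without monotonicity or normalization.
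\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced in \cite{HMC,LL}, describe Nash equilibria among a continuum of small players. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Sigma$ and outer unit normal $\nu$. We study the stationary system
\begin{equation}\label{mfg}
\begin{cases}
-\Delta v+\frac12|\nabla v|^2=F(x,m)&\text{in }\Omega,\\
-\Delta m-\nabla\cdot(m\nabla v)=0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $m$ is the density of the players, $v$ is their value function, and $v|_\Sigma$ is the cost of leaving $\Omega$. Players may enter and leave, so no mass constraint is imposed. Throughout, a \emph{running cost} is a real function $F\in C^\infty(\Ob\times[0,\infty))$.

By an \emph{equilibrium} we mean a solution $v,m\in C^2(\Omega)$ of \eqref{mfg} with
\begin{equation}\label{class}
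v\in C^{1/2}(\Ob)\cap H^1(\Omega),\qquad m\in C^1(\Ob),\qquad m>0\ \text{ on }\Ob .
\end{equation}
Thus the exit cost and the Cauchy data of $m$ are attained classically, and the kinetic energy is finite. An equilibrium is \emph{of class $C^r$} if $v,m\in C^r(\Ob)$, and \emph{smooth} if this holds for all $r$.

An observer can count players near $\Sigma$ much more easily than learn their value function. Liu, Lo and Zhang \cite{LLZ} formulated an inverse problem with exactly this feature. Let $\cG$ be the set of smooth positive functions on $\Sigma$, with the uniform topology, and put
\begin{align*}
\cC_F(g)&=\{\p_\nu m|_\Sigma:\ (v,m)\text{ is an equilibrium and }m|_\Sigma=g\},\qquad g\in\cG,\\
\cC_F&=\{(g,k):\ g\in\cG,\ k\in\cC_F(g)\}.
\end{align*}
With our regularity conventions, $\cC_F$ is the Cauchy set denoted by $\cC^2_F$ in \cite{LLZ}. Theorem 2.6 there states that it determines $F$ when $n\ge3$, $F$ is entire in $m$, and $F$ vanishes along a stationary state.

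This set is not the graph of a Dirichlet-to-Neumann map. The exit cost is free and unrecorded, so each \emph{fibre} $\cC_F(g)$ collects the outcomes of infinitely many unlabelled experiments. We ask:
\begin{center}
\emph{What are the fibres, and how much do they know about $F$?}
\end{center}
One might hope that so many experiments reveal a great deal. We show that a single function carries all the information. For instance, if $F\ge0$ and $\p_mF\ge0$, then
\begin{equation}\label{fibre}
\cC_F(g)=\{\Lambda_F(g)\}\cup\{k\in C(\Sigma):\ k<\Lambda_F(g)\text{ on }\Sigma\},
\end{equation}
where $\Lambda_F(g)$ is the normal derivative of the density of the equilibrium with boundary density $g$ whose current $-(\nabla m+m\nabla v)$ vanishes. Any strictly lower reading can be produced by an exit cost that is uniformly as close as we wish to the exit cost of that equilibrium.

Formula \eqref{fibre} turns identifiability into necessary and sufficient conditions. For example, let $F=F(m)$ be nondecreasing, and positive for $m>0$. Then $\cC_F$ distinguishes $F$ from all other running costs if and only if
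\begin{equation}\label{KO}
\int_1^\infty\frac{dm}{m\sqrt{F(m)}}=\infty .
\end{equation}
So $F=(\log(2+m))^p$, $p\ge0$, is identifiable exactly when $p\le2$. The cost $F=m$ is not, although its equilibria take every density at every point.

\subsection{Technical Developments and Discussion}

Uniqueness results for inverse MFG problems include \cite{LMZ} for measurements of the total cost, \cite{DLZ} for stationary Dirichlet-to-Neumann data, and \cite{LiuLo} for lateral Cauchy data of both unknowns near an unknown stationary state; see also \cite{book}. These works measure or prescribe the value function. The closest work to ours is \cite{LLZ}, whose proof linearizes two systems at a stationary state and matches the Cauchy data of the linearized densities. Equality of unlabelled sets does not by itself provide such a matching, as Example~\ref{ex:unstable} shows. We match solutions through the greatest element of each fibre instead. For analytic costs that are smooth in $x$, this gives uniqueness in all dimensions $n\ge2$ and removes the normalization of $F$ (compare \cite[Remark 2.7]{LLZ}, where the normalization is argued to be necessary).

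The map $\Lambda_F$ belongs to a scalar semilinear equation, for which much is known. Linearization gives uniqueness on the reachable set \cite{IS,IN}; this set can be bounded \cite{IS,FKO}; and in general there is a translation gauge \cite{Sun,LiLi,JNS}. We use this method in Section~\ref{sec:id} and claim no novelty for it. It cannot tell whether the rest of a fibre breaks the gauge or sees beyond the scalar reachable set. Indeed, the gauge is not a symmetry of \eqref{mfg}, and equilibria with current do leave that set. Moreover, the current enters the equation for $\sqrt m$ as Joule heat does, and the response to Joule heat is known to carry information when the applied voltage is recorded \cite{KLS}.

Our main contribution is the flexibility theorem behind \eqref{fibre}, of which we know no earlier version. It rests on a cancellation. An exit cost oscillating with frequency $N$ and amplitude $N^{-1/2}$ changes the normal derivative of each Hopf--Cole factor of $m$ by $O(N^{1/2})$. In the product the leading oscillations cancel, and what survives in $\p_\nu m$ is an arbitrary nonpositive term of order one. We iterate this step following the scheme of Nash and Kuiper \cite{Nash,Kuiper}. Oscillating boundary data are classical in boundary determination \cite{KV}, and the Hopf--Cole transformation is classical for quadratic MFGs \cite{LL,Gueant}. In the plane a single oscillation suffices, thanks to a case of the Richter--Sundberg formula \cite{RS}, and it gives solutions of class $C^r$ for any finite $r$.

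The paper is organized as follows. Section~\ref{sec:pre} states the results and Section~\ref{sec:wp} treats the forward problem. Sections~\ref{sec:osc} and~\ref{sec:plane} prove flexibility. Section~\ref{sec:id} derives the identifiability results and gives examples.

\section{Preliminaries}\label{sec:pre}

We write $C^\beta$ for H\"older spaces, $\|\cdot\|_\infty$ for the uniform norm, and $\|f\|_{C^1}=\|f\|_\infty+\|\nabla f\|_\infty$. Harmonic extension from $\Sigma$ is denoted by $P$, and $\Delta^{-1}$ is the inverse of the Dirichlet Laplacian. We use standard elliptic theory \cite{GT} freely. In particular, $\Delta^{-1}:L^\infty(\Omega)\to C^{7/4}(\Ob)$ is bounded, and so is $P:C^\beta(\Sigma)\to C^\beta(\Ob)$ for noninteger $\beta>0$.

\subsection{A preliminary result}

The \emph{Hopf--Cole pair} of $(v,m)$ is $U=(\phi,\psi)=(e^{-v/2},me^{v/2})$, so that $m=\phi\psi$. We have
\[
2\Delta\phi=\phi\big(-\Delta v+\tfrac12|\nabla v|^2\big),\qquad \nabla m+m\nabla v=\phi\nabla\psi-\psi\nabla\phi .
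\]
Hence, for $m>0$, the system \eqref{mfg} is equivalent to
\begin{equation}\label{HC}
\Delta U=\cN(x,U):=\tfrac12F(x,\phi\psi)\,U .
\end{equation}
Set $a(x,\rho)=\frac12\rho F(x,\rho^2)$ for $\rho\in\R$. If $\rho=\sqrt m$, then \eqref{HC} and $2\log\rho=\log\phi+\log\psi$ give $\Delta\rho/\rho=\frac12F-\frac14|\nabla\log(\psi/\phi)|^2$, that is,
\begin{equation}\label{super}
-\Delta\rho+a(x,\rho)=\tfrac14\rho\,|\nabla(v+\log m)|^2\ge0 .
\end{equation}
Conversely, every positive solution of
\begin{equation}\label{scalar}
\Delta\rho=a(x,\rho)\ \text{ in }\Omega,\qquad \rho=\sqrt g\ \text{ on }\Sigma
\end{equation}
gives the smooth equilibrium $(v,m)=(-2\log\rho,\rho^2)$. It has $\phi=\psi=\rho$ and no current, and we call it a \emph{Gibbs state}. A \emph{supersolution for $g$} is a positive $w\in C^2(\Omega)\cap C(\Ob)$ with $\Delta w\le a(x,w)$ in $\Omega$ and $w\ge\sqrt g$ on $\Sigma$.

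\begin{lemma}\label{lem:min}
Let $g\in\cG$. Then $\cC_F(g)\neq\emptyset$ if and only if there is a supersolution for $g$. In that case there is a least supersolution $\rho_g$, which is smooth and solves \eqref{scalar}. The function
\[
\Lambda_F(g):=\p_\nu(\rho_g^2)|_\Sigma
\]
belongs to $\cC_F(g)$, and every other element of $\cC_F(g)$ is strictly below it everywhere on $\Sigma$.
\end{lemma}

\begin{proof}
By \eqref{super}, an equilibrium provides a supersolution. Given a supersolution $w$, we use monotone iteration \cite{Amann}. Choose $\tau\ge0$ with $\tau\ge\p_\rho a$ on $\Ob\times[0,\max w]$. Starting from $\rho^0=0$, solve
\[
(-\Delta+\tau)\rho^{j+1}=\tau\rho^j-a(x,\rho^j),\qquad \rho^{j+1}|_\Sigma=\sqrt g .
\]
The iterates increase and stay below every supersolution with values in $[0,\max w]$. Their limit $\rho_g\le w$ is a smooth solution of \eqref{scalar}. It is positive by the strong maximum principle, since $a(x,0)=0$. If $w'$ is any other supersolution, the same iteration with a larger $\tau$ gives a positive solution $\rho'\le\min(w,w')$. Hence $\rho_g\le\rho'\le w'$.

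For an equilibrium with $m|_\Sigma=g$, the function $z=\sqrt m-\rho_g\ge0$ vanishes on $\Sigma$ and satisfies $-\Delta z+qz\ge0$ with a bounded $q$. By the strong maximum principle and Hopf's lemma, either $z\equiv0$ or $\p_\nu z<0$ on all of $\Sigma$.
\end{proof}

In particular $\rho_g$ is nondecreasing in $g$. By the strong maximum principle, $\rho_g<\rho_{g'}$ in $\Omega$ if $g<g'$ and $\cC_F(g')\ne\emptyset$.

\subsection{Admissible class}

\begin{definition}
A smooth equilibrium with Hopf--Cole pair $U$ is \emph{nondegenerate} if the linearized problem $\Delta Z=D_U\cN(x,U)Z$, $Z|_\Sigma=0$, has only the zero solution. A density $g\in\cG$ is \emph{regular} for $F$ if $\cC_F(g)\ne\emptyset$ and the lowest Dirichlet eigenvalue of
\[
L_g=-\Delta+\p_\rho a(x,\rho_g)
\]
is positive.
\end{definition}

\begin{definition}
A running cost is \emph{admissible}, written $F\in\cM$, if
\[
\inf_{\Ob\times[0,\infty)}(F+2m\,\p_mF)>-2\lambda_1,
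\]
where $\lambda_1$ is the lowest Dirichlet eigenvalue of $-\Delta$ in $\Omega$.
\end{definition}

Every nonnegative cost that is nondecreasing in $m$ is admissible. If $F\in\cM$, every $g\in\cG$ is regular. For an arbitrary $F$, if $\cC_F(g)\neq\emptyset$, then $tg$ is regular for almost every $t\in(0,1)$. Both facts are proved in Lemma~\ref{lem:reg}.

\subsection{Main results}

The first two theorems require no monotonicity.

\begin{theorem}[Flexibility]\label{thm:flex}
Let $F$ be a running cost and $(v_0,m_0)$ a smooth nondegenerate equilibrium with $m_0|_\Sigma=g$. Let $k\in C(\Sigma)$ satisfy $k<\p_\nu m_0$ on $\Sigma$, and let $\varepsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item There is an equilibrium $(v,m)$ with
\begin{equation}\label{goal}
m|_\Sigma=g,\qquad \p_\nu m|_\Sigma=k,\qquad \|v-v_0\|_\infty+\|m-m_0\|_\infty<\varepsilon ,
\end{equation}
such that $m$ is a limit in $C^1(\Ob)$ of densities of smooth equilibria with boundary density $g$.
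\item If $n=2$ and $k$ is smooth, then for every integer $r\ge2$ there is an equilibrium of class $C^r$ satisfying \eqref{goal}.
\end{enumerate}
\end{theorem}

\begin{theorem}[The Cauchy set]\label{thm:set}
If $g$ is regular for $F$, then \eqref{fibre} holds. The closure in $C(\Sigma)$ of the part of $\cC_F(g)$ produced by smooth equilibria is $\{k:k\le\Lambda_F(g)\}$. In particular, this applies to every $g\in\cG$ when $F\in\cM$.
\end{theorem}

For two costs $F_1,F_2$ we write $a_i$, $\rho_{i,g}$ and $L_{i,g}$ for the corresponding objects. For $F\in\cM$ define the \emph{barrier}
\[
M_F(x)=\sup_{g\in\cG}\rho_g(x)^2\in(0,\infty],\qquad x\in\Omega .
\]

\begin{theorem}[All data]\label{thm:global}
Let $F_1\in\cM$ and let $F_2$ be any running cost. Then $\cC_{F_1}=\cC_{F_2}$ if and only if
\[
F_1(x,m)=F_2(x,m)\quad\text{whenever }x\in\Omega\text{ and }0<m<M_{F_1}(x).
\]
\end{theorem}

\begin{corollary}\label{cor:KO}
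Let the running cost $F=F(m)$ be nondecreasing, and positive for $m>0$. It is the only running cost with Cauchy set $\cC_F$ if and only if \eqref{KO} holds.
\end{corollary}

\begin{theorem}[Data around an unknown stationary state]\label{thm:local}
Let $F_1,F_2\in\cM$, $g_0\in\cG$, $0<t_-<1<t_+<\infty$, and $\cW=\{g\in\cG:t_-g_0<g<t_+g_0\}$. Then $\cC_{F_1}(g)=\cC_{F_2}(g)$ for all $g\in\cW$ if and only if there is $\Phi\in C^\infty(\Ob)$, with $\Phi=\p_\nu\Phi=0$ on $\Sigma$, such that $\rho+\Phi(x)>0$ and
\begin{equation}\label{gauge}
a_2(x,\rho+\Phi(x))=a_1(x,\rho)+\Delta\Phi(x)
\end{equation}
whenever $x\in\Omega$ and $\rho_{1,t_-g_0}(x)<\rho<\rho_{1,t_+g_0}(x)$. In that case $\rho_{2,g}=\rho_{1,g}+\Phi$ for $g\in\cW$. If in addition $F_1(x,\rho_{1,g_0}^2)=F_2(x,\rho_{2,g_0}^2)$ in $\Omega$, then $\Phi=0$.
\end{theorem}

\begin{theorem}[Analytic costs]\label{thm:an}
Let $F_1,F_2$ be running costs that, for each $x$, are real analytic in $m$ on $[0,\infty)$, the endpoint included. If $\cC_{F_1}(g)=\cC_{F_2}(g)\neq\emptyset$ for all $g$ in a nonempty open subset of $\cG$, then $F_1=F_2$. In particular, $\cC_{F_1}=\cC_{F_2}\ne\emptyset$ implies $F_1=F_2$.
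\end{theorem}

Stationary MFG systems often contain an ergodic constant $\lambda$, which replaces $F$ by $F-\lambda$. If this constant is also left free and unrecorded, the data contain no information at all.

\begin{corollary}\label{cor:lambda}
For every running cost $F$, every $g\in\cG$ and every $k\in C(\Sigma)$, one has $k\in\cC_{F-\lambda}(g)$ for all sufficiently negative $\lambda$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:an} and the ``only if'' parts of Theorems~\ref{thm:global} and~\ref{thm:local} use only the greatest element of each nonempty fibre. They therefore hold for any class of solutions between the smooth one and \eqref{class}, including $C^{2+\alpha}(\Ob)$. The ``if'' parts use the class \eqref{class}. They also hold for the closures of the smooth fibres and, when $n=2$, for the smooth data of equilibria of class $C^r$, $r<\infty$. For $n\ge3$ we do not know whether every smooth $k<\Lambda_F(g)$ is attained exactly by an equilibrium of class $C^2$.
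\end{remark}

\section{Well-posedness of the forward problems}\label{sec:wp}

Since \eqref{HC} is semilinear, it can be solved for boundary perturbations that are small only in the uniform norm. This is what permits high frequencies.

\begin{lemma}\label{lem:wp}
Let $U_0$ be the Hopf--Cole pair of a smooth nondegenerate equilibrium. There are $\delta,C>0$ such that for every $\eta\in C(\Sigma;\R^2)$ with $\|\eta\|_\infty\le\delta$, the system \eqref{HC} has a solution
\[
U(\eta)=U_0+P\eta+R(\eta),\qquad R(\eta)|_\Sigma=0,
\]
with values in a fixed compact convex subset of $(0,\infty)^2$, and
\begin{equation}\label{Rlip}
R(0)=0,\qquad \|R(\eta)-R(\eta')\|_{C^{7/4}(\Ob)}\le C\|\eta-\eta'\|_\infty .
\end{equation}
If $\eta\in C^\beta$ with noninteger $\beta>2$, then $U(\eta)\in C^\beta(\Ob)$. If $\eta$ is smooth, the corresponding equilibrium is smooth and nondegenerate.
\end{lemma}

\begin{proof}
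In $C(\Ob;\R^2)$ consider the equation
\begin{equation}\label{Req}
R-\Delta^{-1}\big[\cN(x,U_0+P\eta+R)-\cN(x,U_0)\big]=0 .
\end{equation}
Its derivative in $R$ at $(\eta,R)=(0,0)$ is $I-\Delta^{-1}D_U\cN(x,U_0)$. This is an injective compact perturbation of the identity, so it is invertible. The implicit function theorem gives a $C^1$ map $\eta\mapsto R(\eta)$, and \eqref{Req} yields \eqref{Rlip}. Invertibility persists when $U_0$ is replaced by a uniformly close pair, which gives nondegeneracy. The regularity follows from the Schauder estimates.
\end{proof}

We will also use the following compactness. If $\rho_j$ are uniformly bounded positive solutions of \eqref{scalar} with data $g_j\to g$ in $\cG$, then $\rho_j-P\sqrt{g_j}$ is bounded in $C^{7/4}(\Ob)$. So a subsequence converges uniformly to a solution with datum $g$, which is positive by the strong maximum principle.

\begin{lemma}\label{lem:reg}
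Let $F$ be a running cost.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is regular, the Gibbs state given by $\rho_g$ is nondegenerate.
\item The regular densities form an open subset of $\cG$. If $g$ is regular and $f\in C^\infty(\Sigma)$, then $s\mapsto\rho_{g+sf}\in C^1(\Ob)$ is continuously differentiable near $s=0$. Its derivative at $0$ solves $L_g\dot\rho=0$, $\dot\rho|_\Sigma=f/(2\sqrt g)$.
\item If $\cC_F(g)\ne\emptyset$, then $tg$ is regular for almost every $t\in(0,1)$.
\item If $F\in\cM$, then every $g\in\cG$ is regular, $\rho_g$ is the only positive solution of \eqref{scalar}, and $\rho_{tg}\to0$ uniformly as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $(Z_1,Z_2)$ solves the linearized problem at $(\rho_g,\rho_g)$, then $L_g(Z_1+Z_2)=0$, so $Z_1+Z_2=0$. The difference $z=Z_1-Z_2$ solves $\Delta z=\frac12F(x,\rho_g^2)z$, as does $\rho_g$. Hence $\nabla\cdot(\rho_g^2\nabla(z/\rho_g))=0$, and $z=0$.

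(ii) Let $g_0$ be regular. The argument of Lemma~\ref{lem:wp}, applied to \eqref{scalar}, gives solutions $\tilde\rho_g$ for $g$ near $g_0$. They are unique in a uniform neighbourhood of $\rho_{g_0}$ and have the stated differentiability. By minimality, $\rho_g\le\tilde\rho_g$. As $g\to g_0$, every uniform limit of $\rho_g$ is a positive solution with datum $g_0$ that lies below $\rho_{g_0}$, and hence equals $\rho_{g_0}$. By compactness and local uniqueness, $\rho_g=\tilde\rho_g$ for $g$ near $g_0$. The lowest eigenvalue of $L_g$ is therefore continuous at $g_0$.

(iii) The function $t\mapsto\int_\Omega\rho_{tg}$ is monotone. Let $t\in(0,1)$ be a point of differentiability. As $s\downarrow t$, the functions $w_s=(\rho_{sg}-\rho_{tg})/(s-t)\ge0$ are bounded in $L^1$, and $\rho_{sg}\to\rho_{tg}$ uniformly by compactness. Thus $(-\Delta+q_s)w_s=0$, where $q_s\to q:=\p_\rho a(x,\rho_{tg})$ uniformly. Let $\xi>0$ be a first eigenfunction of $L_{tg}$, with eigenvalue $\mu$. Green's formula gives
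\[
\mu\int_\Omega\xi w_s=\int_\Omega(q-q_s)\xi w_s-\int_\Sigma w_s\,\p_\nu\xi\ \longrightarrow\ -\frac1{2\sqrt t}\int_\Sigma\sqrt g\,\p_\nu\xi>0 .
\]
Hence $\mu>0$.

(iv) Since $2\p_\rho a=F+2m\p_mF$, we have $\p_\rho a\ge-\kappa$ for some $0\le\kappa<\lambda_1$. The solution of $-\Delta w=\kappa w$, $w|_\Sigma=\sqrt g$, is positive, and $\sqrt t\,w$ is a supersolution for $tg$. So $\rho_{tg}$ exists and $\rho_{tg}\le\sqrt t\,w$. Finally, $-\Delta+q$ is coercive whenever $q\ge-\kappa$, which gives regularity and uniqueness.
\end{proof}

\section{Oscillating exit costs}\label{sec:osc}

\subsection{Exponentially decaying solutions}

Fix a real $\theta\in C^\infty(\Sigma)$ and a compact set $K\subset\Sigma$ on which $\omega:=|\nabla_\Sigma\theta|>0$. We use boundary normal coordinates $(x',y)$, where $y=\operatorname{dist}(x,\Sigma)$. For $x'$ near $K$ put
\[
\Theta=\theta(x')+iy\,\omega(x')+y^2\Theta_2(x').
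\]
The bilinear square $\nabla\Theta\cdot\nabla\Theta$ vanishes at $y=0$. Its $y$-derivative there is $4i\omega\Theta_2$ plus a smooth function independent of $\Theta_2$. We choose $\Theta_2$ so that $\nabla\Theta\cdot\nabla\Theta=O(y^2)$. Then we fix $y_0,c>0$ with $\im\Theta\ge cy$ on $K\times[0,y_0]$.

\begin{lemma}\label{lem:wkb}
If $f\in C^\infty(\Ob)$ is supported in $K\times[0,y_0)$, then $P(fe^{iN\Theta}|_\Sigma)-fe^{iN\Theta}$ is bounded in $C^1(\Ob)$ uniformly in $N\ge1$.
\end{lemma}

\begin{proof}
Let $f_1=-(2i\omega)^{-1}(2\nabla\Theta\cdot\nabla f+f\Delta\Theta)$ and $A=f+yf_1$. Then $2\nabla\Theta\cdot\nabla A+A\Delta\Theta=O(y)$. Therefore
\[
\Delta(Ae^{iN\Theta})=e^{iN\Theta}\big[-N^2A\,\nabla\Theta\cdot\nabla\Theta+iN(2\nabla\Theta\cdot\nabla A+A\Delta\Theta)+\Delta A\big]
\]
is bounded in modulus by $C(N^2y^2+Ny+1)e^{-cNy}\le C$. So $P(fe^{iN\Theta}|_\Sigma)-Ae^{iN\Theta}$, which vanishes on $\Sigma$, is bounded in $C^1$. The function $yf_1e^{iN\Theta}$ is bounded in $C^1$ as well.
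\end{proof}

\subsection{One step of the iteration}

Let $Y=C^{1/2}(\Ob)\cap H^1(\Omega)$.

\begin{lemma}\label{lem:step}
Let $(v,m)$ be a smooth nondegenerate equilibrium with Hopf--Cole pair $U=(\phi,\psi)$ and $m|_\Sigma=g$. Let $b\in C^\infty(\Sigma)$ be real and supported in $K$. For large $N$ there are smooth nondegenerate equilibria $(v_N,m_N)$, with pairs $U_N=(\phi_N,\psi_N)$, such that
\[
m_N=g,\qquad v_N=v+2N^{-1/2}b\cos(N\theta)\qquad\text{on }\Sigma,
\]
and the following hold as $N\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $U_N\to U$ uniformly on $\Ob$, and $\p_\nu m_N\to\p_\nu m-gb^2\omega$ uniformly on $\Sigma$;
\item $\limsup\|m_N-m\|_{C^1}\le\|gb^2\omega\|_\infty$;
\item $\limsup\|\phi_N-\phi\|_Y\le C_0\|\phi b\|_{L^\infty(\Sigma)}$, where $C_0$ depends only on $\Omega$, $\theta$ and $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=N^{-1/2}b\cos(N\theta)$. Apply Lemma~\ref{lem:wp} at $U$ with
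\[
\eta=\big(\phi(e^{-h}-1),\ \psi(e^{h}-1)\big).
\]
This gives $U_N$ with the stated boundary values, and $\|R(\eta)\|_{C^1}=O(N^{-1/2})$.

Extend $b$ to $\Ob$ as $b(x')\chi(y)$, where $\chi$ is a cutoff supported in $[0,y_0)$ and equal to $1$ near $0$. Set $w=be^{iN\Theta}$, so that $|w|+N^{-1}|\nabla w|\le Ce^{-cNy}$. On $\Sigma$,
\[
e^{\pm h}=1\pm\frac{\re w}{\sqrt N}+\frac{\re(w^2)}{4N}+q_\pm,\qquad
q_\pm=\frac{b^2}{4N}+\Big(e^{\pm h}-1\mp h-\frac{h^2}2\Big).
\]
The last bracket is $O(N^{j-3/2})$ in $C^j(\Sigma)$ for $j=0,1,2$. Hence $\|q_\pm\|_\infty=O(N^{-1})$ and, by interpolation, $\|q_\pm\|_{C^{5/4}}=O(N^{-1/4})$. Lemma~\ref{lem:wkb}, at frequencies $N$ and $2N$, now gives
\begin{equation}\label{expand}
\begin{aligned}
\phi_N&=\phi\Big(1-\frac{\re w}{\sqrt N}+\frac{\re(w^2)}{4N}\Big)+z_-,\\
\psi_N&=\psi\Big(1+\frac{\re w}{\sqrt N}+\frac{\re(w^2)}{4N}\Big)+z_+,
\end{aligned}
\end{equation}
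where $\|z_\pm\|_{C^1}=O(N^{-1/4})$ and $z_\pm=O(N^{-1})$ on $\Sigma$. Consequently $|z_\pm|\le C(N^{-1}+y)$, and so $|z_\pm|\,|\nabla w|\le C$. All terms of the product $\phi_N\psi_N$ that contain $z_+$ or $z_-$ are therefore $O(N^{-1/4})$ in $C^1$.

Since $2(\re w)^2=|w|^2+\re(w^2)$, the product of the two brackets in \eqref{expand} is
\[
1-\frac{|w|^2}{2N}+\frac{(\re(w^2))^2}{16N^2},
\]
and the last term is $O(N^{-1})$ in $C^1$. We conclude that
\begin{equation}\label{key}
m_N=m-\frac{mb^2}{2N}\,e^{-2N\im\Theta}+O(N^{-1/4})\qquad\text{in }C^1(\Ob).
\end{equation}
Thus $\nabla(m_N-m)=mb^2e^{-2N\im\Theta}\nabla\im\Theta+o(1)$ uniformly. On $\Sigma$ we have $\im\Theta=0$ and $\nabla\im\Theta=-\omega\nu$, which proves (i). In the collar, $|mb^2\nabla\im\Theta|\le\|gb^2\omega\|_\infty+Cy$, and $ye^{-2cNy}\to0$ uniformly. This proves (ii).

For (iii), \eqref{expand} shows that $\phi_N-\phi=z+o(1)$ in $Y$, where $z=-N^{-1/2}\phi\re w$. With $B=\|\phi b\|_{L^\infty(\Sigma)}$ and $C_1=1+\sup_{K\times[0,y_0]}|\nabla\Theta|$, we have
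\[
N^{1/2}|z|+N^{-1/2}|\nabla z|\le(C_1B+Cy+CN^{-1})e^{-cNy}.
\]
Integration in $y$ bounds $\limsup\|z\|_{H^1}$ by a multiple of $B$ that depends only on $\Omega,\theta,K$. The inequality $\|z\|_{C^{1/2}}^2\le C_\Omega\|z\|_\infty\|z\|_{C^1}$ does the same for the H\"older norm.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:flex}(a) and Theorem \ref{thm:set}}

\begin{proof}[Proof of Theorem \ref{thm:flex}(a)]
Take the phases $\theta_l=x_l|_\Sigma$, $l=1,2$. Then $\omega_l^2=1-\nu_l^2$, so the sets $\{\omega_l>0\}$ cover $\Sigma$. Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and $K_l:=\operatorname{supp}\chi_l\subset\{\omega_l>0\}$. Let $D=\max(\p_\nu m_0-k)$, and fix a positive $\varepsilon'<\frac12\min(\min\phi_0,\min\psi_0)$.

We construct smooth nondegenerate equilibria $(v_j,m_j)$, with pairs $U_j$, such that
\[
m_j|_\Sigma=g,\qquad 0<d_j:=\p_\nu m_j-k\le2^{-j}D .
\]
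Given the $j$th one, choose a smooth $\tilde d$ with $d_j/2<\tilde d<d_j$, and put $b_l=\chi_l(\tilde d/(g\omega_l))^{1/2}$. These functions are smooth, and $gb_1^2\omega_1+gb_2^2\omega_2=\tilde d$. Apply Lemma~\ref{lem:step} with $(\theta_1,b_1)$, and then apply it to the resulting equilibrium with $(\theta_2,b_2)$. By taking the two frequencies large, one after the other, we make $d_{j+1}$ as close as we wish to $d_j-\tilde d$. So we can arrange that $0<d_{j+1}<d_j/2$ and
\begin{gather*}
\|U_{j+1}-U_j\|_\infty\le2^{-j-1}\varepsilon',\qquad \|m_{j+1}-m_j\|_{C^1}\le3\cdot2^{-j}D,\\
\|\phi_{j+1}-\phi_j\|_Y\le C\,2^{-j/2}.
\end{gather*}
The constant $C$ is independent of $j$, because the phases and the sets $K_l$ are fixed, $\|b_l\|_\infty\le C2^{-j/2}$, and the $\phi_j$ are uniformly bounded.

Hence $U_j$ converges uniformly to a positive pair $U=(\phi,\psi)$ with $\|U-U_0\|_\infty\le\varepsilon'$ and $\phi\in Y$. Moreover $m_j\to m=\phi\psi$ in $C^1(\Ob)$. The limit solves \eqref{HC} in the sense of distributions, so it is smooth in $\Omega$. Thus $(-2\log\phi,m)$ is an equilibrium with $m|_\Sigma=g$ and $\p_\nu m=k$. For small $\varepsilon'$ it satisfies \eqref{goal}.
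\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
Lemma~\ref{lem:min} gives one inclusion in \eqref{fibre}. For the other, and for the statement about the closure, apply Theorem~\ref{thm:flex}(a) to the Gibbs state given by $\rho_g$. This state is nondegenerate by Lemma~\ref{lem:reg}(i).
\end{proof}

\section{Planar MFG}\label{sec:plane}

In this section $n=2$, and we prove Theorem~\ref{thm:flex}(b). Constants may depend on $F$, $\Omega$, $U_0$, $k$ and $r$, but not on the integer $N\ge1$.

\subsection{An algebra adapted to the frequency}

By the Riemann mapping theorem, each component of $\Sigma$ has a collar in $\Ob$ that is mapped conformally, and smoothly up to the boundary, onto an annulus $\{r_0<|z|\le1\}$, with the component going to the unit circle. We use the angle $s$ as a coordinate on that component, and write arc length as $\sigma\,ds$. Let $|D|$ be the Fourier multiplier $|j|$ on each component. In the annulus, $Pf$ differs from the Poisson integral of $f$ by a harmonic function that vanishes on the unit circle and is bounded by $2\|f\|_\infty$. By reflection,
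\begin{equation}\label{DN}
\sigma\,\p_\nu Pf=|D|f+Sf,
\end{equation}
where $S:C(\Sigma)\to C^j(\Sigma)$ is bounded for every $j$.

Put $p=r+1$ and $\beta=p-\frac14$. Define
\[
\|f\|=\max\sum_{j\in\mathbb Z}(1+|j|/N)^p\,|\hat f_j|,
\]
where the maximum is over the components of $\Sigma$. This is a Banach algebra norm. A fixed smooth function has norm bounded in $N$, and $\|e^{iNs}\|=2^p$. Furthermore,
\begin{equation}\label{norms}
\begin{gathered}
\|f\|_\infty\le\|f\|,\qquad\|f\|_{C^\beta}\le CN^\beta\|f\|,\\
\|f\|\le C\big(\|f\|_{C^{3/4}}+N^{-p}\|f\|_{C^{p+3/4}}\big).
\end{gathered}
\end{equation}
The last inequality is Bernstein's theorem on absolute convergence of Fourier series, applied to $f$ and $f^{(p)}$.

Consider the symmetric bilinear operator
\[
\Gamma(f_1,f_2)=f_1|D|f_2+f_2|D|f_1-|D|(f_1f_2).
\]
Its symbol $\gamma(j,l)=|j|+|l|-|j+l|$ equals $2\min(|j|,|l|)$ if $jl<0$ and vanishes otherwise. For fixed smooth $c_1,c_2$ we have
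\begin{align}
\|\Gamma(f_1,f_2)\|&\le2N\|f_1\|\,\|f_2\|,\label{G1}\\
\|\Gamma(c_1,f_2)\|&\le C\|f_2\|,\label{G2}\\
\|\Gamma(c_1f_1,c_2f_2)-c_1c_2\Gamma(f_1,f_2)\|&\le C\|f_1\|\,\|f_2\|.\label{G3}
\end{align}
Indeed, \eqref{G1} follows from $\gamma(j,l)\le2|l|\le2N(1+|l|/N)^p$ and $|j+l|\le|j|$ when $jl<0$ and $|l|\le|j|$. The bound \eqref{G2} follows from $\gamma(j,l)\le2|j|$, and \eqref{G3} from $|\gamma(j+j',l+l')-\gamma(j,l)|\le2|j'|+2|l'|$.

\begin{lemma}\label{lem:T}
In the setting of Lemma~\ref{lem:wp}, the map $T(\eta)=S\eta+\sigma\,\p_\nu R(\eta)$ satisfies $T(0)=0$ and $\|T(\eta)-T(\eta')\|\le C\|\eta-\eta'\|$ for real $\eta,\eta'$ with $\|\eta\|,\|\eta'\|\le\delta$.
\end{lemma}

\begin{proof}
Only $R$ needs attention. Write $U=U(\eta)$, $U'=U(\eta')$ and $Z=R(\eta)-R(\eta')$. The standard composition estimates in H\"older spaces give $\|\cN(\cdot,U)\|_{C^\beta}\le C(1+\|U\|_{C^\beta})$ and
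\[
\|\cN(\cdot,U)-\cN(\cdot,U')\|_{C^\beta}\le C\|U-U'\|_{C^\beta}+C(1+\|U\|_{C^\beta}+\|U'\|_{C^\beta})\|U-U'\|_\infty .
\]
By the first estimate, \eqref{Req}, \eqref{norms} and the Schauder estimate,
\[
\|R(\eta)\|_{C^{\beta+2}}\le CN^\beta+C\|R(\eta)\|_{C^\beta}.
\]
We absorb the last term by interpolating between $C^{\beta+2}$ and $L^\infty$. Hence $\|U\|_{C^\beta}\le CN^\beta$, and likewise for $U'$. The second estimate and \eqref{Rlip} then give
\[
\|Z\|_{C^{\beta+2}}\le CN^\beta\|\eta-\eta'\|+C\|Z\|_{C^\beta},
\]
and the last term is absorbed in the same way. Since $\beta+1=p+\frac34$, the claim follows from \eqref{Rlip} and the last inequality in \eqref{norms}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flex}(b)}

\begin{proof}
The unknown is a function $u$ in the subalgebra defined by $\hat u_j=0$ for $j<0$. Set
\[
H=\re(e^{iNs}u),\qquad h=N^{-1/2}H,\qquad \eta=(\eta_1,\eta_2)=\big(\phi_0(e^{-h}-1),\ \psi_0(e^h-1)\big).
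\]
Call an $N$-dependent map \emph{negligible} if, on each ball of fixed radius, it is defined for large $N$ and its norm and Lipschitz constant are $O(N^{-1/2})$. By the exponential series, $\eta$ and $N^{1/2}\eta-(-\phi_0H,\psi_0H)$ are negligible. By Lemma~\ref{lem:T}, so is $T(\eta)$. For bounded $u$ and large $N$, the pair $U(\eta)$ gives an equilibrium of class $C^r$ with $m|_\Sigma=g$, and $\|U(\eta)-U_0\|_\infty=O(N^{-1/2})$. It remains to choose a bounded $u$ for which $\p_\nu m=k$.

Write $\simeq$ for equality up to a negligible map. By \eqref{DN}, $\sigma\p_\nu U=\sigma\p_\nu U_0+|D|\eta+T(\eta)$. Hence
\[
\sigma(\p_\nu m-\p_\nu m_0)\simeq\phi_0|D|\eta_2+\psi_0|D|\eta_1+\eta_1|D|\eta_2+\eta_2|D|\eta_1 .
\]
Subtract $|D|$ applied to the identity $\phi_0\eta_2+\psi_0\eta_1+\eta_1\eta_2=0$. Using \eqref{G2}, then \eqref{G1}, then \eqref{G3}, we obtain
\[
\sigma(\p_\nu m-\p_\nu m_0)\simeq\Gamma(\eta_1,\eta_2)\simeq-\frac1N\Gamma(\phi_0H,\psi_0H)\simeq-\frac gN\,\Gamma(H,H).
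\]
The function $e^{iNs}u$ has only positive frequencies, so
\[
\Gamma(H,H)=\sum_{j,l\ge0}\big(N+\min(j,l)\big)\hat u_j\overline{\hat u_l}\,e^{i(j-l)s}=N|u|^2+\tfrac12\Gamma(u,\bar u).
\]
This is the formula of \cite{RS} for the inner factor $z^N$. The condition $\p_\nu m=k$ thus becomes
\begin{equation}\label{ueq}
|u|^2+\frac1{2N}\Gamma(u,\bar u)+E(u)=d,\qquad d:=\frac{\sigma(\p_\nu m_0-k)}{g}>0,
\end{equation}
where $E$ is negligible and real valued.

For real $f$ let $\Pi f=\hat f_0+2\sum_{j>0}\hat f_je^{ijs}$, so that $\re\Pi f=f$ and $\|\Pi f\|=\|f\|$. The function $u_0=\exp(\frac12\Pi\log d)$ is smooth, is independent of $N$, has no negative frequencies, and satisfies $|u_0|^2=d$. Substitute $u=u_0(1+\Pi f)$. Then $|u|^2=d(1+2f+|\Pi f|^2)$, and by \eqref{G2} the equation \eqref{ueq} takes the form
\[
f=-\frac12|\Pi f|^2-\frac1{4Nd}\,\Gamma\big(u_0\Pi f,\overline{u_0\Pi f}\big)+\tilde E(f),
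\]
with $\tilde E$ negligible and real valued. By \eqref{G1}, the first two terms on the right come from a bilinear map bounded uniformly in $N$. So for large $N$ the right side is a contraction of a ball of real functions whose radius is small and independent of $N$. Its fixed point gives the required equilibrium.
\end{proof}

\section{Unique identifiability}\label{sec:id}

\subsection{Linearization of the greatest element}

We use the following solution of the linear Calder\'on problem, due to \cite{SU} for $n\ge3$ and to \cite{Buk,IUY} for $n=2$. If $q_1,q_2\in C^\infty(\Ob)$, zero is not a Dirichlet eigenvalue of either $-\Delta+q_i$, and the two Dirichlet-to-Neumann maps agree, then $q_1=q_2$. The next lemma is the argument of \cite{IS,Sun,JNS} in our setting.

\begin{lemma}\label{lem:lin}
Let $\cW\subset\cG$ be open and convex. Suppose that every $g\in\cW$ is regular for $F_1$ and $F_2$, and that $\Lambda_{F_1}=\Lambda_{F_2}$ on $\cW$. Then $L_{1,g}=L_{2,g}$ for $g\in\cW$. The function $\Phi=\rho_{2,g}-\rho_{1,g}$ is independent of $g\in\cW$ and has zero Cauchy data, and \eqref{gauge} holds at $\rho=\rho_{1,g}(x)$.
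\end{lemma}

\begin{proof}
We have $\p_\nu\rho_{1,g}=\p_\nu\rho_{2,g}$ on $\cW$. Differentiating by Lemma~\ref{lem:reg}(ii) shows that $L_{1,g}$ and $L_{2,g}$ have the same Dirichlet-to-Neumann map, so they are equal. The derivatives of $\rho_{1,g}$ and $\rho_{2,g}$ in any direction then solve the same Dirichlet problem. Hence $\Phi$ is constant along segments in $\cW$. Subtracting the two equations \eqref{scalar} gives \eqref{gauge}.
\end{proof}

We also use unique continuation in the following form: if $\Phi\in C^\infty(\Ob)$ has zero Cauchy data and $\Delta\Phi=a_2(x,\Phi)$, then $\Phi=0$. Indeed, $|\Delta\Phi|\le C|\Phi|$, because $a_2(x,0)=0$.

\subsection{Proofs of the identifiability results}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Suppose that $\cC_{F_1}=\cC_{F_2}$. By Lemmas~\ref{lem:min} and~\ref{lem:reg}(iv), all fibres are nonempty and $\Lambda_{F_1}=\Lambda_{F_2}$. We claim that each $g$ is regular for $F_2$. Take $t_j\uparrow1$ with $t_jg$ regular for $F_2$. Lemma~\ref{lem:lin}, applied near $t_jg$, gives $L_{1,t_jg}=L_{2,t_jg}$. By compactness and minimality, $\rho_{i,t_jg}\to\rho_{i,g}$ uniformly. So $L_{2,g}=L_{1,g}$, which proves the claim.

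Now apply Lemma~\ref{lem:lin} with $\cW=\cG$. Since $\rho_{1,tg}\to0$ as $t\downarrow0$, the identity \eqref{gauge} yields $\Delta\Phi=a_2(x,\Phi)$, and so $\Phi=0$. Thus $F_1$ and $F_2$ agree at all points $(x,\rho_{1,g}(x)^2)$. By continuity of $t\mapsto\rho_{1,tg}(x)$, these values of $m$ cover $(0,M_{F_1}(x))$.

Conversely, suppose that the costs agree below the barrier. Then $a_1=a_2$ and $\p_\rho a_1=\p_\rho a_2$ for $0\le\rho\le\rho_{1,g}(x)$. So $\rho_{1,g}$ solves \eqref{scalar} for $F_2$, and $\rho_{2,g}\le\rho_{1,g}$. In turn $\rho_{2,g}$ solves \eqref{scalar} for $F_1$, so the two functions coincide. Hence $g$ is regular for both costs and $\Lambda_{F_1}(g)=\Lambda_{F_2}(g)$. Theorem~\ref{thm:set} gives $\cC_{F_1}(g)=\cC_{F_2}(g)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:KO}]
Let $A(\rho)=\int_0^\rho a$. Since $\frac3{16}\rho^2F(\rho^2/4)\le A(\rho)\le\frac14\rho^2F(\rho^2)$, the condition \eqref{KO} is equivalent to $\int_1^\infty A^{-1/2}\,d\rho=\infty$.

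If this integral diverges, then for each $c>0$ the solution of $w''=a(w)$, $w(0)=c$, $w'(0)=0$ is positive and global, because $(w')^2\le2A(w)$. The translates of $w(x_1)$ solve \eqref{scalar} with their own boundary values. Hence $M_F\equiv\infty$, and Theorem~\ref{thm:global} gives uniqueness.

If the integral converges, the Keller--Osserman theorem \cite{Keller,Oss} states that the positive solutions of $\Delta\rho=a(\rho)$ in $\Omega$ are uniformly bounded on each compact subset. So $M_F$ is locally bounded. By Theorem~\ref{thm:global}, adding to $F$ any smooth function supported above the barrier leaves $\cC_F$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
If the fibres agree over $\cW$, apply Lemmas~\ref{lem:min} and~\ref{lem:lin}. For $t_-<t<t_+$, the values $\rho_{1,tg_0}(x)$ cover the stated interval. Conversely, given $\Phi$, the function $\rho_{1,g}+\Phi$ is a positive solution of \eqref{scalar} for $F_2$ whenever $g\in\cW$. It equals $\rho_{2,g}$ by Lemma~\ref{lem:reg}(iv). So $\Lambda_{F_1}=\Lambda_{F_2}$ on $\cW$, and Theorem~\ref{thm:set} gives equality of the fibres.

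Under the additional hypothesis, $\rho_{1,g_0}$ and $\rho_{2,g_0}$ are positive solutions of one linear equation $\Delta\rho=V\rho$. Their quotient $z=\rho_{2,g_0}/\rho_{1,g_0}$ solves $\nabla\cdot(\rho_{1,g_0}^2\nabla z)=0$ and equals $1$ on $\Sigma$. Hence $z=1$ and $\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}]
By Lemma~\ref{lem:reg}(iii), the given open set contains a density $g_0$ that is regular for both costs. Apply Lemma~\ref{lem:lin} in a small convex neighbourhood of $g_0$. For each $x\in\Omega$, the function $t\mapsto\rho_{1,tg_0}(x)$ is continuous and strictly increasing near $t=1$. So \eqref{gauge} holds on an interval of values of $\rho$. The functions $a_i(x,\cdot)$ are real analytic on $\R$, so it holds for all $\rho\in\R$. At $\rho=0$ it reads $\Delta\Phi=a_2(x,\Phi)$. Thus $\Phi=0$ and $a_1=a_2$.

For the last assertion, note that if the fibre over $g$ is nonempty, then so are all fibres over the open set $\{g'\in\cG:g'<g\}$.
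\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lambda}]
Choose a positive $W\in C^\infty(\Ob)$ with $W=\sqrt g$ and $\p_\nu(W^2)>k$ on $\Sigma$. The nonlinearity for $F-\lambda$ is $a-\frac\lambda2\rho$. For sufficiently negative $\lambda$, its $\rho$-derivative is positive on $\Ob\times[0,\max W]$, and $W$ is a supersolution. Then $\rho_g\le W$, so $g$ is regular and $\Lambda_{F-\lambda}(g)\ge\p_\nu(W^2)>k$. Apply Theorem~\ref{thm:set}.
\end{proof}

\subsection{Examples}

\begin{example}[An invisible cost that the players do pay]
Let $F_1=m$. For each $c>0$, the pair $(v,m)=(\sqrt{2c}\,x_1,c)$ is an equilibrium, so every point of $\Omega\times(0,\infty)$ is reached. Let $F_2=F_1+\chi$, where $\chi\ne0$ is smooth and compactly supported above the barrier, which is locally bounded. For some $c$ this pair is not an equilibrium for $F_2$. Nevertheless $\cC_{F_1}=\cC_{F_2}$. Its Cauchy datum $(c,0)$ is produced in the second game by a different equilibrium.
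\end{example}

\begin{example}[The gauge occurs]
In Theorem~\ref{thm:local}, fix $F_1\in\cM$ and let $\rho_*=\min\rho_{1,t_-g_0}$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta=0$ near $0$ and $\zeta=1$ on $[\rho_*/2,\infty)$. For $\Phi\in C_c^\infty(\Omega)$ and $\rho\ge0$ put
\[
a_2(x,\rho)=(1-\zeta(\rho))\,a_1(x,\rho)+\zeta(\rho)\big(a_1(x,\rho-\Phi)+\Delta\Phi\big).
\]
Then $\inf\p_\rho a_2\ge\inf\p_\rho a_1-o(1)$ as $\|\Phi\|_{C^2}\to0$. So for small $\Phi$ this defines a cost $F_2\in\cM$ satisfying \eqref{gauge}. The data over $\cW$ therefore do not determine the stationary state.
\end{example}

\begin{example}[A linearization that nearby data do not determine]\label{ex:unstable}
Let $F_1=\tau(1-m)$ with $\tau>0$, so that $a_1=\frac\tau2(\rho-\rho^3)$. The uniform state $(v,m)=(0,1)$ is an equilibrium along which $F_1$ vanishes. It is nondegenerate unless $\tau$ is a Dirichlet eigenvalue of $-\Delta$.

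Choose a smooth $w$ with $0<w<1$ in $\Omega$, and with $w=1$ and $\Delta w<0$ on $\Sigma$. For large $\tau$ we have $-\Delta w+a_1(w)>0$ on $\Ob$. The same holds for $W=w+\delta$ with $\delta>0$ small, and we may assume that $\{W<1\}\neq\emptyset$. If $g<(1+\delta)^2$, then $\rho_{1,g}\le W$, and concavity of $a_1$ gives
\[
L_{1,g}(W-\rho_{1,g})\ge-\Delta W+a_1(W)>0 .
\]
Testing against a first eigenfunction shows that $g$ is regular.

Now let $F_2=F_1+(m-1)\chi(x)\zeta(m)$. Here $0\neq\chi\in C_c^\infty(\{W<1\})$, and $\zeta$ is a cutoff with $\zeta(1)=1$, supported so close to $1$ that $F_2=F_1$ for $m\le W^2$. The least solutions and the operators $L_g$ of the two costs coincide for $g<(1+\delta)^2$. By Theorem~\ref{thm:set}, so do the fibres. Both games have the same uniform state, and both costs vanish along it, but
\[
\p_mF_2(x,1)-\p_mF_1(x,1)=\chi(x)\not\equiv0 .
\]
Thus the Cauchy data around a nondegenerate stationary state need not determine the first Taylor coefficient of a smooth cost at that state. This is consistent with Theorem~\ref{thm:an}, since $F_2$ is not analytic.
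\end{example}

\end{document}
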